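\documentclass{article}

\usepackage{amsmath}
\usepackage{booktabs}

\newcommand{\softO}{\widetilde{O}}
\newcommand{\nextnode}{\mathit{next}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\title{The Cost of Precision in Weighted Model Counting:\\ Conditional Lower Bounds for Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Once a Boolean formula over $n$ variables has been compiled into a decision diagram of size $m$, its weighted model count takes $O(m)$ arithmetic operations. These operations can be expensive. Bryant showed that numbers of $O(D+\log n)$ bits guarantee $D$ decimal digits when the weights are nonnegative. For weights of both signs, his method falls back on exact arithmetic. With weights of bounded length, the two cases take time about $mD$ and $mn$.

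This paper proves conditional lower bounds for both cases. They hold already for smooth ordered binary decision diagrams of width $W$, in the worst case, with polynomially related parameters. Assume that the models of an unrestricted branching program cannot be counted exponentially faster than by exhaustive search. Then $D$ digits of an unweighted count require time $(m\cdot\min(D,n,W))^{1-o(1)}$. In particular, exact counting takes essentially quadratic time. Under the nondeterministic form of the assumption, a single weight of $-1$ forces any algorithm that never errs to spend time $(m\cdot\min(n,W))^{1-o(1)}$ just to find the sign of the count.

Some dependence on the width is necessary. For weights of bounded length, we compute the exact count in time about $mW^{\omega-1}$, where $\omega$ is the exponent of matrix multiplication. The lower bounds are therefore tight for wide diagrams, and for all widths if $\omega=2$.
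\end{abstract}

\section{Introduction}

Weighted model counting sums the weights of the assignments that satisfy a Boolean formula. A common approach first compiles the formula into an ordered binary decision diagram (OBDD)~\cite{bryant86} or, more generally, a decision-DNNF formula. One pass of additions and multiplications then yields the count. This second step is usually said to take linear time.

That description ignores the lengths of the numbers. Bryant~\cite{bryant25} studied how long they must be to guarantee $D$ decimal digits for a compiled formula with size $m$ and $n$ variables. For nonnegative weights, he proved that floating-point fractions of $O(D+\log n)$ bits suffice. For weights of both signs, he tries interval arithmetic at increasing precision and then turns to rational arithmetic. The running times are about $mD$ and, in the worst case, $mn$.

Bryant also gave formulas on which floating-point evaluation needs $\Omega(n)$ bits. These limit one evaluation method, but they give no lower bound on time: balanced multiplication finds their exact counts in nearly linear time. His results thus leave room for an algorithm that restructures the formula, or uses some other representation of numbers, and always finishes in time close to $m+D$.

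This paper shows that such an algorithm, or even one with a small polynomial saving, would beat exhaustive search for arbitrary branching programs. The basis is an unconditional construction. From a branching program over $N$ variables, we build an OBDD whose model count contains the model count of the program as a block of its binary digits. The size of the OBDD, multiplied by the length of its count, is only about $2^N$.

Table~\ref{tab:summary} lists the consequences. With unit weights, Bryant's floating-point method has the optimal exponent whenever $D$ is at most the number of variables and the width. This assumes that exhaustive search is essentially optimal for counting the models of branching programs (Hypothesis~\ref{hyp:rand}), and it covers randomized algorithms. With one negative weight, and width at least $n$, a single guaranteed digit costs as much as rational arithmetic. This assumes the same for nondeterministic counting (Hypothesis~\ref{hyp:nondet}), and it covers only algorithms that never return a wrong answer. For sufficiently narrow diagrams, on the other hand, we give an exact method that is faster than both of Bryant's.

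\begin{table}[t]
\caption{Worst-case time for smooth OBDDs with size $m$, width $W$, and $n$ variables. Weights have bounded length, the parameters are polynomially related, and factors $m^{o(1)}$ are omitted.}
\label{tab:summary}
\begin{center}
\begin{tabular}{lll}
\toprule
 & Nonnegative weights, & Both signs, \\
 & $D$ digits & one guaranteed digit \\
\midrule
Direct evaluation~\cite{bryant25} & $m\cdot\min(D,n)$ & $m\cdot n$ \\
With Theorem~\ref{thm:upper} & $m\cdot\min(D,n,W^{\omega-1})$ & $m\cdot\min(n,W^{\omega-1})$ \\
Lower bound & $m\cdot\min(D,n,W)$ & $m\cdot\min(n,W)$ \\
\quad assuming & Hypothesis~\ref{hyp:rand} & Hypothesis~\ref{hyp:nondet} \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The closest earlier result is due to Williams~\cite[Corollary~3.1]{williams16}. He showed that a truly subquadratic nondeterministic identity test for univariate arithmetic circuits would speed up nondeterministic counting for Boolean formulas. Section~\ref{sect:mixed} uses his strategy of guessing a long answer and then checking it. His circuits multiply polynomials of high degree, whereas an OBDD with unit weights can only add. Abboud, Bringmann, Hermelin, and Shabtay~\cite{abhs19} proved lower bounds for subset sum and for path problems with large edge lengths. Like them, we use Behrend's convexity argument~\cite{behrend46} to make repeated guesses agree. Our diagrams have no large weights, however, and shifting a count by $j$ bits costs $j$ levels. We also borrow Kronecker substitution, and the idea of reusing an occupied register from catalytic computation~\cite{catalytic14}. Hardness results for the sign of a general arithmetic circuit~\cite{bj23} concern numbers of exponential length and do not apply here. We know of no earlier superlinear time lower bound, even a conditional one, for counting the models of a given OBDD or decision-DNNF formula.

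Sections~\ref{sect:diagrams} and~\ref{sect:precision} give the definitions and the two hypotheses. Section~\ref{sect:nonneg} presents the construction and the bound for nonnegative weights. Section~\ref{sect:mixed} treats weights of both signs. Section~\ref{sect:narrow} gives the algorithm for narrow diagrams, and Section~\ref{sect:conclusion} discusses what remains open.

\section{Decision Diagrams and Branching Programs}
\label{sect:diagrams}

A \emph{branching program} is a rooted acyclic graph with terminal nodes $0$ and $1$. Every other node tests a variable and has one outgoing edge for each of its two values. An assignment is a \emph{model} if it leads from the root to terminal $1$. We write $\#P$ for the number of models of program $P$. Variables may be tested in any order and any number of times. Every formula over $\land$, $\lor$, and $\neg$, written as a tree, has a branching program of linear size.

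A \emph{smooth OBDD} over $x_1,\ldots,x_n$ is a branching program whose nodes form levels $0,\ldots,n$. Level $0$ holds the root and level $n$ holds the terminals. Each node at level $i-1$ tests $x_i$ and has both successors at level $i$. The \emph{size} $m$ is the number of nodes, and the \emph{width} $W$ is the largest number of nodes in a level.

Given rational weights $w(x)$ and $w(\overline{x})$ for each variable $x$, the weight of an assignment is the product of the weights of its literals. The \emph{weighted count} $w(G)$ of diagram $G$ is the sum of the weights of its models. With unit weights, $w(G)=\#G$.

Replacing each node by $(x\land\phi_1)\lor(\overline{x}\land\phi_0)$ and eliminating constants turns a satisfiable smooth OBDD into a smooth decision-DNNF formula of size $O(m)$. The diagram can also be put in reduced form in nearly linear time without growing~\cite{bryant86}. Our lower bounds in terms of $m$, $n$, and $D$ therefore hold for those representations too.

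We build diagrams from \emph{fragments}. These are leveled graphs of the same kind, with \emph{entry} nodes in the first level and \emph{exit} nodes in the last. An edge may be missing, in which case the assignment is rejected. At a given node, a variable is \emph{free} if both edges lead to the same successor, and \emph{forced} if only the $0$-edge is present. A fragment with one entry and one exit becomes a smooth OBDD when we add one rejecting node to each level after the first.

\section{Precision, Running Time, and Hardness Assumptions}
\label{sect:precision}

Following~\cite{bryant25}, a floating-point number $\hat v$ approximates $v$ with \emph{decimal precision} $D\geq1$ if $|\hat v-v|\leq10^{-D}|v|$. Such an approximation has the sign of $v$. If $v$ is an integer with $0\leq v<2^d$ and $D\geq d$, then rounding $\hat v$ to the nearest integer gives $v$.

Time is measured on a random-access machine with logarithmic cost, and $\softO$ hides polylogarithmic factors. For a smooth OBDD with weights of bounded length, direct evaluation gives three upper bounds:
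\begin{enumerate}
\item Exact arithmetic uses numbers of $O(n)$ bits and takes time $\softO(mn)$.
\item For nonnegative weights, a fraction of $O(D+\log n)$ bits gives precision $D$~\cite[Theorem~1]{bryant25}. The time is $\softO(mD)$.
\item Suppose $w(G)\neq0$, and let $w^+(G)$ be the count with all weights replaced by their absolute values. Define the \emph{cancellation} as $\kappa=\log_{10}(w^+(G)/|w(G)|)$. With a $p$-bit fraction, the term for each model undergoes at most $3n$ roundings, so the absolute error is at most $((1+2^{-p})^{3n}-1)\,w^+(G)$. Estimating $w^+(G)$ and doubling $p$ until this bound certifies the result takes time $\softO(m(D+\kappa))$.
\end{enumerate}

To compare bounds with several parameters, we express each parameter as a power of one integer $t$. A \emph{profile} is a triple $(\nu,\beta,\mu)$ of positive rationals with
\[
\max(\nu,\beta)\;\leq\;\mu\;\leq\;\nu+\beta .
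\]
These conditions reflect the inequalities $\max(n,W)\leq m\leq(n+1)W$. A diagram \emph{fits the profile at scale $t$} if $n\leq t^\nu$, $W\leq t^\beta$, and $m\leq t^\mu$. Algorithms receive $t$ along with the diagram.

We call an algorithm \emph{sound} with time bound $T$ if, for every admissible input, no run returns a wrong answer and some run returns an answer within time $T$. It may make random or nondeterministic choices, and it may give up. This is our formal version of \emph{guaranteed} precision. It includes deterministic algorithms, error-free randomized algorithms with expected time $T$, and checkers for externally supplied certificates.

Our two assumptions concern a branching program $P$ with $N$ variables and $S$ nodes.

\begin{hypothesis}
\label{hyp:rand}
There is no $\eta>0$ for which a randomized algorithm computes $\#P$, with probability at least $2/3$, in time $2^{(1-\eta)N}(N+S)^{O(1)}$.
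\end{hypothesis}

\begin{hypothesis}
\label{hyp:nondet}
There is no $\eta>0$ for which a sound algorithm computes $\#P$ in time $2^{(1-\eta)N}(N+S)^{O(1)}$.
\end{hypothesis}

Branching programs were proposed as a basis for lower bounds by Abboud, Hansen, Vassilevska Williams, and Williams~\cite{ahvw16}. Nondeterministic hypotheses were introduced by Carmosino et al.~\cite{carmosino16}. Refuting Hypothesis~\ref{hyp:nondet} would show that $\mathsf{E}^{\mathsf{NP}}$ has no bounded fan-in circuits of sublinear depth; see~\cite[Corollary~3.1]{williams16}.

We do not assume the (strong) exponential time hypothesis, whose refutation was announced in 2026; see~\cite{aftereth26}. That work concerns clauses of fixed width. Hypothesis~\ref{hyp:rand} follows already from the randomized form of the hypothesis that satisfiability of \emph{unrestricted} CNF formulas needs exhaustive search~\cite{cygan16}, which remains open~\cite{mit26}.

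\section{Nonnegative Weights}
\label{sect:nonneg}

All weights in this section equal $1$. Evaluating a diagram of size $m$ with $d$-bit numbers takes about $md$ bit operations, and we want each of them to account for one assignment of a branching program. We first build a fragment of size about $K$ that handles $K^2$ assignments, provided that only paths with equal entry and exit numbers are counted. We then give those paths their own digit in the model count. Finally, we pack many such fragments into a diagram of the desired shape.

\subsection{Two Numbers in One Register}

Let $r$ and $b$ be positive integers. Set $k=rb$, $B=2^b$, and $K=2^k=B^r$. For programs with at most $S$ nodes, set
\[
L=k(S+1),\qquad H=(S+1)^r\cdot S\cdot(2rSB^2+1)\cdot B .
\]

\begin{lemma}
\label{lem:core}
Let $Q$ be a branching program with $2k$ variables and at most $S$ nodes. There is a fragment that reads $L$ variables, has at most $HK$ nodes per level, and has entries and exits numbered $0,\ldots,K-1$, with the following property. If $A[s,s']$ assignments lead from entry $s$ to exit $s'$, then $\sum_s A[s,s]=\#Q$.
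\end{lemma}

To prove this, divide the variables of $Q$ into $r$ blocks of $2b$ variables. View an assignment to a block as a pair $(u,v)$ of integers in $[0,B)$. For a node $q$, let $\nextnode_i(q,u,v)$ be the node reached by following $Q$ from $q$, with block $i$ set to $(u,v)$, for as long as the current node tests a variable of block $i$.

The fragment maintains a state $(z_1,\ldots,z_r,q,e)$. At entry $s$, the registers $z_i$ hold the base-$B$ digits of $s$, node $q$ is the root of $Q$, and $e=0$. There are $S+1$ rounds, with multipliers
\[
\lambda_1=\cdots=\lambda_S=1,\qquad\lambda_{S+1}=-S .
\]
Round $j$ performs the following step for $i=1,\ldots,r$:
\begin{enumerate}
\item Read $b$ new variables as an integer $u\in[0,B)$.
\item Let $v=z_i-(j-1)u$, and reject unless $0\leq v<B$.
\item Update $q\leftarrow\nextnode_i(q,u,v)$, \ $z_i\leftarrow z_i+\lambda_ju$, and $e\leftarrow e+\lambda_ju^2$.
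\end{enumerate}
After the step, $z_i=v+ju$ if $j\leq S$, and $z_i=v$ if $j=S+1$. Thus the final registers are the base-$B$ digits of some $s'\in[0,K)$. The final state is exit $s'$ if $q$ is terminal $1$ and $e=0$. All other final states are rejected.

Throughout, $0\leq z_i<(S+1)B$ and $|e|\leq rSB^2$. Reading $u$ by a binary tree takes at most $B$ nodes per state and level. Each level therefore has at most $HK$ nodes, and the number of variables read is $rb(S+1)=L$.

Now consider a path from entry $s$ to exit $s$. Let $v_1,\ldots,v_r$ be the digits of $s$. Let $u_{ij}$ be the number read for block $i$ in round $j$, and write $u_i=u_{i,S+1}$. Every register returns to its initial value, and so does $e$. Hence
\[
\sum_{j=1}^{S}u_{ij}=Su_i\quad\text{for each }i,
\qquad
\sum_{i=1}^{r}\sum_{j=1}^{S}u_{ij}^2=S\sum_{i=1}^{r}u_i^2 .
\]
Together these give
\[
\sum_{i=1}^{r}\sum_{j=1}^{S}(u_{ij}-u_i)^2
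= S\sum_i u_i^2-2S\sum_i u_i^2+S\sum_i u_i^2=0 ,
\]
so $u_{ij}=u_i$ in every round.

Conversely, choose any $u_1,\ldots,u_r\in[0,B)$ and read them in every round, starting from entry $s$. Register $i$ then holds $v_i+(j-1)u_i$ before round $j$, so the second instruction always recovers $v=v_i$. The registers end at their initial values, and $e$ ends at $0$. Meanwhile $q$ follows the path of $Q$ for the single assignment $(u_1,v_1),\ldots,(u_r,v_r)$. Each round advances $q$ by at least one edge until it reaches a terminal, and paths in $Q$ have fewer than $S$ edges. The fragment therefore reaches exit $s$ exactly when this assignment is a model. Paths with equal entry and exit numbers are thus in bijection with the models of $Q$, which proves the lemma.

\subsection{Recording the Entry and Exit in the Count}

Call the fragment of Lemma~\ref{lem:core} the \emph{core}. We cannot test $s=s'$ by remembering $s$, since that would multiply the width by $K$. Instead, we let $s-s'$ determine the binary position at which a path contributes to the count. A separate chain of free variables for each $s$ would again take about $K^2$ nodes. We avoid this by performing the long shifts where the diagram is narrow.

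Fix an integer $g\geq k+L$, and surround the core by two further fragments:
\begin{enumerate}
\item The \emph{head} chooses the bits of $s$, most significant first, in stages $j=1,\ldots,k$. Stage $j$ reads the $j$th bit and then $g2^{k-j}$ more variables. These are free if the bit is $1$ and forced if it is $0$. The stage remembers only the first $j$ bits of $s$. Exactly $2^{gs}$ assignments lead to entry $s$ of the core.
\item The \emph{tail} discards the bits of $s'$, least significant first, in stages $j=k,\ldots,1$. Stage $j$ remembers the first $j$ bits of $s'$ and reads $g2^{k-j}$ variables. These are free if the $j$th bit is $0$ and forced if it is $1$. The last edges of the stage forget this bit. Exactly $2^{g(K-1-s')}$ assignments lead from exit $s'$ to the single final node.
\end{enumerate}
We call the result the \emph{module} for $Q$. The number of assignments it accepts is
\begin{equation}
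\label{eqn:module}
\sum_{s,s'}A[s,s']\;2^{g(K-1+s-s')} .
\end{equation}
It reads $k+L+2g(K-1)\leq g(2K-1)$ variables.

A module consists of $2k+1$ \emph{segments}, namely the core and the stages. Assign to each segment the levels reached after each of its variables, and let its width be the largest number of nodes in these levels. A stage numbered $j$ has width at most $2^j$ and length at most $1+g2^{k-j}\leq g2^{k-j+1}$. The core has width at most $HK$ and length at most $g$. Therefore
\begin{equation}
\label{eqn:area}
\sum_{\text{segments}}\lceil\text{length}/g\rceil\cdot\text{width}\;\leq\;(4k+H)K .
\end{equation}
In particular, a module has at most $g(4k+H)K$ nodes besides its entry.

\subsection{Assembling the Diagram}

A module is wide only near its core. Many modules can therefore overlap, as long as their cores fall on different levels.

\begin{lemma}
\label{lem:reduction}
Fix $r\geq1$. Let $P$ be a branching program with $S$ nodes and $N=2k+a+c$ variables, where $k=rb$, $b\geq1$, and $a,c\geq0$. Set
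\[
g=N+kS+1,\qquad d=g(2^{k+1}-1),\qquad F=2^{3b}(N+S)^{r+4}.
\]
There is a smooth OBDD $G$ with $\#G<2^d$ and
\begin{equation}
\label{eqn:digit}
\#P=\left\lfloor \#G\,/\,2^{g(2^k-1)}\right\rfloor \bmod 2^g .
\end{equation}
It satisfies $d\leq n$ and, with constants depending only on $r$,
\[
d=O(F2^k),\quad n=O(F2^{\max(k,c)}),\quad W=O(F2^{k+a}),\quad m=O(F2^{k+a+c}).
\]
It can be constructed deterministically in time $F2^{k+a+c}(N+S)^{O(1)}$.
\end{lemma}

For the proof, fix the last $a+c$ variables of $P$ in all possible ways. This gives $2^{a+c}$ programs, each with $2k$ variables and at most $S$ nodes, whose counts sum to $\#P$. Since $g=a+c+k+L+1$, we can form the module for each. Arrange the modules in $2^a$ \emph{tracks}, each with slots numbered $0,\ldots,2^c-1$.

Diagram $G$ has $n=a+g2^c+d$ variables. The first $a$ select a track through a binary tree. Each track has a \emph{waiting chain} that reads zeros. Reading exactly $gi$ zeros and then a one enters the module in slot $i$, and every other pattern is rejected. A module reads at most $d$ variables, so it ends by level $n$. It then joins a common \emph{finishing chain}, which forces the remaining variables and accepts. We check the claims in turn:
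\begin{enumerate}
\item \emph{Count.} Each module is entered by exactly one assignment to the earlier variables and completed by exactly one assignment to the later ones. Hence $\#G$ is the sum of (\ref{eqn:module}) over all modules. We can write it as
\[
\#G=\sum_{j=0}^{2K-2}C_j\,2^{gj},
\]
where $C_j$ counts the paths, over all cores, whose entry and exit satisfy $K-1+s-s'=j$. There are at most $2^{a+c}\cdot K\cdot2^L=2^{g-1}$ core paths in total. The $C_j$ are therefore the digits of $\#G$ in base $2^g$, and $\#G<2^d$. Lemma~\ref{lem:core} gives $C_{K-1}=\#P$, which is (\ref{eqn:digit}).

\item \emph{Width.} Within a track, corresponding segments of the modules are displaced by multiples of $g$. A level meets at most $\lceil\ell/g\rceil$ of them if their length is $\ell$. By (\ref{eqn:area}), the segments of one track contribute at most $(4k+H)K$ nodes to a level. A track adds at most one waiting node and one module entry. The finishing and rejecting nodes add two more in total. Thus $W\leq2^a(4k+H+4)K$.

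\item \emph{Size.} The modules have $O(2^{a+c}g(k+H)K)$ nodes. The tree and waiting chains have $O(2^{a+c}g)$ nodes, and the remaining nodes number $O(n)$.
\end{enumerate}
The stated bounds follow from $g=O((N+S)^2)$ and $k+H=O(2^{3b}(N+S)^{r+2})$. To construct $G$, list all possible states at each level and compute their successors, at a cost of $(N+S)^{O(1)}$ each. This completes the proof.

\subsection{The Cost of $D$ Digits}

Choosing $k$, $a$, and $c$ to match a profile gives our first lower bound.

\begin{theorem}
\label{thm:nonneg}
Assume Hypothesis~\ref{hyp:rand}. Let $(\nu,\beta,\mu)$ be a profile, let $0<\gamma\leq\min(\nu,\beta)$ be rational, and let $\varepsilon>0$. No randomized algorithm running in time $O(t^{\mu+\gamma-\varepsilon})$ can, for every smooth OBDD $G$ that fits the profile at scale $t$, approximate $\#G$ with decimal precision $D=t^\gamma$ and success probability at least $2/3$.
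\end{theorem}

Suppose there is such an algorithm. We may assume $\varepsilon\leq\gamma$. Fix an integer $r>3(\mu+\gamma)/\varepsilon$. Given a program $P$ with $N$ variables and $S$ nodes, set
\[
\sigma=\frac{N}{\mu+\gamma},\qquad b=\lceil\gamma\sigma/r\rceil,\qquad
a=\lceil(\beta-\gamma)\sigma\rceil,\qquad c=\lceil(\mu-\beta)\sigma\rceil .
\]
With $k=rb$, we have $N\leq2k+a+c\leq N+2r+2$. Add unused variables to $P$ until it has $2k+a+c$. This multiplies its count by a known power of two. Now apply Lemma~\ref{lem:reduction}. Since $\gamma\leq\nu$ and $\mu-\beta\leq\nu$, the diagram $G$ has
\[
d=O(F2^{\gamma\sigma}),\quad n=O(F2^{\nu\sigma}),\quad W=O(F2^{\beta\sigma}),\quad m=O(F2^{\mu\sigma}).
\]
Let $t=\lceil2^\sigma(c_0F)^{1/\gamma}\rceil$ for a sufficiently large constant $c_0$. Because $\gamma$ is the smallest of the four exponents, $G$ fits the profile at scale $t$, and $d\leq t^\gamma$. One successful call to the algorithm thus determines $\#G$ exactly, and (\ref{eqn:digit}) gives $\#P$.

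Building $G$ and extracting the digit take time $t^\mu(N+S)^{O(1)}$, and $\mu\leq\mu+\gamma-\varepsilon$. Also, $F^{(\mu+\gamma)/\gamma}\leq2^{3N/r}(N+S)^{O(1)}$. The total time is therefore at most
\begin{equation}
\label{eqn:time}
t^{\mu+\gamma-\varepsilon}(N+S)^{O(1)}\;\leq\;2^{\left(1-\frac{\varepsilon}{\mu+\gamma}+\frac3r\right)N}(N+S)^{O(1)} .
\end{equation}
By the choice of $r$, this contradicts Hypothesis~\ref{hyp:rand} and proves the theorem.

Floating-point evaluation takes time $\softO(t^{\mu+\gamma})$ on these inputs, so its exponent is optimal under the hypothesis. Asking for more digits cannot make the problem easier, which gives the bound $m\cdot\min(D,n,W)$ in Table~\ref{tab:summary}. The same bound holds when all weights are $1/2$, since this only scales the count by $2^{-n}$.

The case $\nu=\beta=\mu=\gamma=1$ says that exact counting on an OBDD needs time $m^{2-o(1)}$. The reduction would remain informative even if Hypothesis~\ref{hyp:rand} failed by a small margin. By (\ref{eqn:time}), a nearly linear algorithm would count the models of any branching program in time $2^{(1/2+\eta)N}(N+S)^{O(1)}$, for every $\eta>0$.

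\section{Weights of Both Signs}
\label{sect:mixed}

Theorem~\ref{thm:nonneg} concerns many digits, while most applications need only a few. One negative weight removes this distinction for sound algorithms, because it lets us compare a long count with a guessed value.

\subsection{The Cost of a Guaranteed Sign}

\begin{theorem}
\label{thm:mixed}
Assume Hypothesis~\ref{hyp:nondet}. Let $(\nu,\beta,\mu)$ be a profile, let $0<\gamma\leq\min(\nu,\beta)$ be rational, and let $\varepsilon>0$. Consider smooth OBDDs that fit the profile at scale $t$, where one literal has weight $-1$ and all others have weight $1$. No sound algorithm finds the sign of the weighted count in time $O(t^{\mu+\gamma-\varepsilon})$, even when the count is promised to be nonzero with cancellation $\kappa\leq t^\gamma$.
\end{theorem}

Suppose there is such an algorithm. Given $P$, construct $G$ as in the proof of Theorem~\ref{thm:nonneg}. For an odd integer $\theta$ with $0<\theta<2^{d+1}$, define a diagram $G_\theta$ over $y,y',x_1,\ldots,x_n$ as follows:
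\begin{enumerate}
\item If $y=1$, then $y'$ is free and the remaining variables must satisfy $G$.
\item If $y=0$, then the binary number $y'x_1\cdots x_n$ must be less than $\theta$.
\end{enumerate}
The comparison needs at most three nodes per level. It accepts exactly $\theta$ assignments, since $d\leq n$. Setting $w(\overline{y})=-1$ gives
\[
w(G_\theta)=2\,\#G-\theta .
\]
This value is odd, and $G_\theta$ has fewer than $2^{d+2}$ models. The count is therefore nonzero, with $\kappa\leq d+2$. After increasing the constant $c_0$, every $G_\theta$ fits the profile at scale $t$ and satisfies the promise.

Now guess an integer $C$ with $0\leq C<2^d$. Use the algorithm to check that $w(G_{2C+1})<0$ and, if $C>0$, that $w(G_{2C-1})>0$. Give up if a call reports the other sign, gives up, or exceeds its time bound. Otherwise, substitute $C$ for $\#G$ in (\ref{eqn:digit}) to obtain $\#P$.

The calls satisfy the promise whatever the guess. By soundness, passing both checks implies $C-\frac12<\#G<C+\frac12$, so no run returns a wrong count. For the guess $C=\#G$, some run passes. We have obtained a sound algorithm for $\#P$ with time bound (\ref{eqn:time}), contradicting Hypothesis~\ref{hyp:nondet}. This proves the theorem.

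Taking $\gamma=\min(\nu,\beta)$ gives the bound $m\cdot\min(n,W)$ for one guaranteed digit. When $W\geq n$, this is the cost of rational arithmetic. Smaller values of $\gamma$ show that the cost $\softO(m\kappa)$ of raising the precision adaptively also has the optimal exponent. The bound places no restriction on the number representation, and it applies even to checking a certificate that was produced with unlimited resources.

\subsection{Comparing a Probability with a Threshold}

The same argument marks a limit of Bryant's guarantee for nonnegative weights.

\begin{corollary}
Assume Hypothesis~\ref{hyp:nondet}. For every profile $(\nu,\beta,\mu)$ and every $\varepsilon>0$, no sound algorithm decides in time $O(t^{\mu+\min(\nu,\beta)-\varepsilon})$ whether a smooth OBDD that fits the profile at scale $t$ is satisfied by more than half of all assignments. This holds even when ties are excluded.
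\end{corollary}

To see this, complement the comparison in $G_\theta$. The new diagram has $2^{n+1}+2\,\#G-\theta$ models out of $2^{n+2}$ assignments. This is never exactly half, and it is more than half exactly when $2\,\#G>\theta$. The rest of the proof is unchanged.

Thus the probability of satisfying an OBDD can be guaranteed to relative error $10^{-30}$ in nearly linear time. Under Hypothesis~\ref{hyp:nondet}, guaranteeing whether its first decimal digit is $4$ or $5$ takes essentially quadratic time.

\section{A Faster Exact Method for Narrow Diagrams}
\label{sect:narrow}

The width cannot be removed from our lower bounds. The count of a smooth OBDD is an entry of a product of matrices, and balanced multiplication, or \emph{binary splitting}, is a standard way to compute such products~\cite{bernstein08}. Applied directly, it takes time about $nW^\omega$. Splitting at narrow levels replaces the factor $nW$ by $m$.

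We use the standard fact that, for any constant $\omega'>\omega$, two $q\times q$ matrices of $\ell$-bit integers can be multiplied in time $\softO(q^{\omega'}\ell)$.

\begin{theorem}
\label{thm:upper}
Fix $\omega'>\omega$. Let $G$ be a smooth OBDD with size $m$ and width $W$, whose weights are rationals of either sign with numerators and denominators of at most $\rho$ bits. Then $w(G)$ can be computed exactly and deterministically in time $\softO(mW^{\omega'-1}\rho)$.
\end{theorem}

To prove this, multiply the two weights of each variable by the product of their denominators. The weights become $O(\rho)$-bit integers. The product of all these scale factors, which is the denominator of the answer, takes time $\softO(n\rho)$ by balanced multiplication.

Delete terminal $0$. Append single-node levels, joined by edges of weight $1$, until the number of levels is a power of two. This at most doubles $m$. We still number the levels $0,\ldots,n$, and we let $W_i$ be the number of nodes in level $i$. Then $W_0=W_n=1$. For $i<j$, let $T(i,j)$ be the $W_i\times W_j$ matrix of total path weights between levels $i$ and $j$. Its entries have $O((j-i)\rho)$ bits, and $T(i,j)\,T(j,j')=T(i,j')$. We want the single entry of $T(0,n)$.

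For $\ell=1,2,4,\ldots,(n+1)/2$, partition the levels into consecutive windows of $\ell$ levels. Select one narrowest level in each window as its \emph{cut}. For $\ell>1$, do so by taking the narrower of the cuts of the two halves, breaking ties in favor of level $0$ or $n$. No window contains both $0$ and $n$, so these two levels are always cuts. A cut is no wider than the average level in its window, and hence
\begin{equation}
\label{eqn:cuts}
\sum_{\text{cuts }i}W_i\;\leq\;m/\ell .
\end{equation}
For each $\ell$ in turn, we compute $T(i,j)$ for all consecutive cuts $i<j$:
\begin{enumerate}
\item For $\ell=1$, the matrices can be written down in time $\softO(mW\rho)$.
\item When $\ell$ doubles, two consecutive new cuts lie in adjacent windows, which together contain four old cuts. The new matrix is thus a product of at most three old matrices, and all entries have $O(\ell\rho)$ bits. It costs $\softO(W_i^{\omega'}\ell\rho)$, where $i$ is the widest old cut involved. Each old cut is involved in at most two new matrices. By (\ref{eqn:cuts}), the total cost is
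\[
\softO\Bigl(\ell\rho\sum_{\text{old cuts }i}W_i^{\omega'}\Bigr)\;\leq\;\softO(mW^{\omega'-1}\rho).
\]
\end{enumerate}
After $O(\log n)$ doublings, the only cuts are $0$ and $n$. This proves the theorem.

For weights of bounded length, the method improves on rational arithmetic when $n$ is polynomially larger than $W^{\omega-1}$. It improves on floating-point evaluation when $D$ is polynomially larger than $W^{\omega-1}$. If $\omega=2$, then using the best of the three methods meets the lower bounds of Table~\ref{tab:summary} for every profile.

\section{Conclusions}
\label{sect:conclusion}

Counting the models of a compiled formula takes a linear number of arithmetic operations, but the lengths of the operands appear to be an inherent cost. For wide diagrams, a polynomial improvement over Bryant's floating-point method would beat exhaustive search for branching programs. An error-free polynomial improvement over his rational fallback would do so nondeterministically. Sufficiently narrow diagrams admit a faster exact method.

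Our lower bounds are conditional, asymptotic, and worst-case. They are consistent with Bryant's finding that interval arithmetic handles most benchmark instances quickly. Two questions remain. The first is whether the gap between $W$ and $W^{\omega-1}$ can be closed without settling the value of $\omega$. The second is whether the sign of a count can be found faster when a small probability of error is allowed. The proof of Theorem~\ref{thm:mixed} does not extend to that setting, since a guessed count can be checked in nearly linear time modulo a random prime.

\end{document}
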